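# On the stable recovery of deep sparse ReLU networks with a random structure, by gradient descent on one example

Claude

*Autonomous unpublished manuscript*

## Abstract

We study bias-free ReLU networks of depth $H$ and width $m$. Each layer applies a known Gaussian matrix, then a convolution with an unknown kernel having at most $s$ non-zero entries among $S$. We observe the $m$ outputs for a single input.

For convolutions with disjoint patches and $m\ge CH^4s\log(mS)$, we prove that, with high probability, all such networks are stably determined up to the scaling of their layers. The stability constant is absolute for relative errors below $c/H$, and this range is sharp. When $m\ge CH^{22}s\log(mS)$ and the relative noise is below $cH^{-9}$, we prove that gradient descent with hard thresholding recovers every kernel. It trains all the layers simultaneously, starts from a random network attached to one auxiliary weight per layer, and converges linearly to the noise level after $O(H^4\log H)$ iterations. Overlapping patches cost at most an additional factor $s$ in the width.

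The analysis applies the Tensorial Lifting one layer at a time. It shows that the layers are learned from the last to the first, with a signal that decays only polynomially in the depth.

## 1 Introduction

### 1.1 The recovery property

Malgouyres [20] asks when a small training error forces the weights of a deep sparse network to be close to those that generated the data. He answers for *structured linear networks*, in which the matrix of each layer is a known linear function of a sparse vector. One motivation is that a ReLU network takes this form once its activation pattern is frozen.

A theory comparable to compressed sensing needs three more things: a guarantee for the ReLU network itself, a size that is polynomial in the depth, and an algorithm. We obtain all three for a random structure, which plays the role of the Gaussian measurement matrix.

**Informal theorem 1 (Recovery guarantee).** *Consider a bias-free ReLU network with $H$ layers of width $m$. Each layer is a known Gaussian matrix followed by a convolution with an unknown non-zero $s$-sparse kernel of size $S$. Let $\kappa\le s$ measure the overlap of the patches, with $\kappa=1$ for disjoint patches. Fix a non-zero input. With high probability, the following holds for all kernels simultaneously.*

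1. *Assume $m\ge C\kappa H^4s\log(mS)$. Two networks whose outputs differ by a relative error $r\le c/H$ have normalized parameters within $Cr$ of each other.*
2. *Assume $m\ge C\kappa H^{22}s\log(mS)$, the true kernels are $(s-1)$-sparse, and the output is known up to a relative error $\delta\le cH^{-9}$. Gradient descent with hard thresholding, started from a random network, finds the normalized parameters to accuracy $C\delta+r$ in $O(H^4\log H+\log(1/r))$ iterations.*

The precise statement is Theorem 4. It has the following consequences.

- **Feature stability.** The hidden features of all the layers are determined with an error proportional to the training error. The constant does not depend on $H$, $m$, $s$, $S$ or the weights.
- **Learning of all the layers.** Each kernel starts orthogonal, or nearly orthogonal, to its target and ends aligned with it. The targets need not be random or generic, and their non-zero entries may be arbitrarily small.
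- **Compression.** For disjoint patches the width is linear in $s$, which is optimal up to logarithms (Theorem 2). We do not claim that the exponents $4$ and $22$ are optimal.

The non-linearity is what makes the descent work. Let $\rho_h$ be the correlation between the current and the true kernel of layer $h$. For a linear network, the lifted tensors have correlation $\prod_h\rho_h$, whose gradient is exponentially small at an uninformed starting point. With ReLU, the features of two unrelated networks remain positively correlated, so the gradient of layer $h$ only requires the *later* layers to be correct. Those layers damp it, but by a factor no smaller than $cH^{-3}$.

### 1.2 Existing results on the recovery of the weights

The articles [20, 21] characterize stability for structured linear networks by null space properties. For a chain of convolutions with $s$ taps each, the criterion of [20] requires a signal length of at least $s^H$, and its stability theorem assumes that the inputs span the input space. It does not cover activation functions or give an algorithm. The Gaussian matrices place our networks outside the scope of that criterion.

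For ReLU networks, inverse stability fails in general [22]. Identifiability from the realized function is studied in [5, 23, 24], and local identifiability in [6, 26]. Grillo and Montúfar [15] recently proved that every architecture with input and hidden widths at least two has an open set of identifiable parameters. For tanh networks, Grohs and Trödler [16] obtain stable sampling on compact sets of regular parameters by a compactness argument. These results do not give a uniform stability constant with a controlled dependence on the depth.

Recovery by gradient descent is known for a single ReLU with a structured weight vector [25], and for one hidden layer [7, 12, 29]. With disjoint patches, a single layer of our model is the problem of [25]. At arbitrary depth, [2] learns very sparse networks with random weights one layer at a time, and [11] learns hierarchical models by layerwise training. The analysis of [1] is polynomial in the depth, but it stays near the initialization and does not recover weights.

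The closest work in technique is that of Hand and Voroninski [17] and Cocola [10]. They recover the *input* of a known random ReLU network, at a cost polynomial in the depth. Our Definition 1 adapts their weight distribution condition, in the range-restricted form of [10], to lifted layers. Here every layer is unknown, so the condition must hold over all weights, and the $H$ layers evolve in a coupled way.

We know of no earlier result that recovers arbitrary sparse weights in all the layers of a ReLU network, from an uninformed start, with size and time polynomial in the depth.

### 1.3 The considered networks

Let $H\ge2$, $S\ge 2$, $1\le s\le S$ and $m_1=\dots=m_H=m$. Following [20], an architecture is a family of linear maps $M_h:\mathbb R^S\to\mathbb R^{m_h\times m_{h-1}}$. Fix an input $x\in\mathbb R^{m_0}$ with $\|x\|=1$. For $w=(w_1,\dots,w_H)$, set
$$z_0(w)=x,\qquad z_h(w)=\big(M_h(w_h)z_{h-1}(w)\big)_+,\qquad f_w=z_H(w).$$

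Let $\mathcal W$ be the set of $w$ such that every $w_h$ is an $s$-sparse unit vector. The network is positively homogeneous in each layer. Every sparse network without a zero layer can therefore be written $\lambda f_w$, with $\lambda>0$ and $w\in\mathcal W$. We call $(\lambda,w)$ its normalized parameters. The observation $y\in\mathbb R^m$ is close to $\lambda f_w$, and the error may be adversarial.

### 1.4 The algorithm

For $u\in\mathcal W$, let $D_h(u)$ be the diagonal $0/1$ matrix indicating the positive entries of $z_h(u)$. The Jacobian computed by back-propagation is
$$J_h(u)v=D_H(u)M_H(u_H)\cdots D_{h+1}(u)M_{h+1}(u_{h+1})\,D_h(u)M_h(v)z_{h-1}(u).$$
Set
$$\mu(u)=\frac{\|y\|}{\|f_u\|},\qquad g_h(u)=(\mathrm{Id}-u_hu_h^T)\,J_h(u)^T\Big(\frac y{\mu(u)}-f_u\Big).$$
Where the loss $\frac12\|f_u-y/\mu\|^2$ is differentiable, $-g$ is its gradient on the product of the unit spheres, with the gain $\mu$ held fixed.

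Let $\mathsf T_s$ keep $s$ entries of largest modulus and set the others to zero, as in iterative hard thresholding [4]. With the step size $\sigma=10^{-4}$, we iterate
$$u_h^{n+1}=\frac{\mathsf T_s\big(u_h^n+\sigma g_h(u^n)\big)}{\big\|\mathsf T_s\big(u_h^n+\sigma g_h(u^n)\big)\big\|},\qquad h=1,\dots,H.\tag{1}$$
A starting point $u^0\in\mathcal W$ is *admissible* for $w$ if, for every $h$,
$$|\operatorname{supp}u_h^0\cup\operatorname{supp}w_h|\le s\qquad\text{and}\qquad|\langle u_h^0,w_h\rangle|\le\sigma/2 .$$
Section 5 provides such points without any knowledge of $w$.

## 2 Notations and preliminaries on the layerwise lifting

All norms are Euclidean. In particular, $\|u-w\|^2=\sum_h\|u_h-w_h\|^2$. We write $q_V$ for the vector $q$ with its entries outside $V$ set to zero. The positive constants $c$, $C$ and those in $O(\cdot)$ are absolute. In a hypothesis, $c$ is sufficiently small and $C$ is sufficiently large.

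We lift each layer to the linear map
$$\Gamma_h:\mathbb R^S\otimes\mathbb R^{m_{h-1}}\to\mathbb R^m,\qquad \Gamma_h(v\otimes z)=M_h(v)z .$$
Let $\Lambda_h(a)$ be $\Gamma_h$ with row $i$ set to zero whenever $(\Gamma_ha)_i\le0$. With $a_h(u)=u_h\otimes z_{h-1}(u)$, we have
$$z_h(u)=(\Gamma_ha_h(u))_+=\Lambda_h(a_h(u))\,a_h(u).$$

Let $\mathsf g$ be a standard Gaussian vector, and let $a,b\neq0$ form an angle $\theta$. We use the classical identity [7, 27]
$$2\,\mathbb E\big[\mathbf 1_{\langle \mathsf g,a\rangle>0}\langle \mathsf g,b\rangle_+\,\mathsf g\big]=\Big(1-\frac\theta\pi\Big)b+\frac{\sin\theta}{\pi}\|b\|\frac a{\|a\|}.\tag2$$
It gives the arc-cosine kernel [9], $2\,\mathbb E[\langle \mathsf g,a\rangle_+\langle \mathsf g,b\rangle_+]=\|a\|\|b\|\big(1-\psi(1-\cos\theta)\big)$, where
$$\psi(1-\cos\theta)=1-\Big(1-\frac\theta\pi\Big)\cos\theta-\frac{\sin\theta}\pi .$$
The contraction of angles in the next lemma is known, see for instance [17].

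**Lemma 1 (Contraction of the angles).** *The function $\psi:[0,2]\to[0,1]$ is increasing, concave and $1$-Lipschitz, and $\psi(3/2)<0.9$. Moreover,*
$$\max\big(\tfrac12,\,1-\tfrac12\sqrt\tau\big)\,\tau\le\psi(\tau)\le\tau,\qquad \sqrt{2\psi^\ell(1)}\le\frac{3\pi}\ell\quad(\ell\ge1),$$
*where $\psi^\ell$ is the $\ell$-th iterate.*

*Proof.* With $\tau=1-\cos\theta$ we have $\psi'(\tau)=1-\theta/\pi$. Also $\psi(0)=0$, $\psi(2)=1$ and $\psi(3/2)=\frac76-\frac{\sqrt3}{2\pi}$. This gives the first assertions and $\psi(\tau)\ge\tau/2$. Integrating $\sqrt{2\tau}\le\theta\le\pi\sqrt{\tau/2}$ gives
$$\tau-\tfrac{\sqrt2}3\tau^{3/2}\le\psi(\tau)\le\tau-\tfrac{2\sqrt2}{3\pi}\tau^{3/2}.$$
The upper bound implies $\psi(\tau)^{-1/2}\ge\tau^{-1/2}+\frac{\sqrt2}{3\pi}$, which we iterate. ∎

## 3 General conditions for the stable recovery

Freezing the activation pattern of $u\in\mathcal W$ gives a structured linear network. Its lifted input at layer $h$, for the weights $v$, is
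$$a_h^u(v)=v_h\otimes D_{h-1}(u)M_{h-1}(v_{h-1})\cdots D_1(u)M_1(v_1)x .$$
Let $\mathcal T_h$ be the closure of the cone
$$\big\{a_h^u(v)+a_h^{u'}(v')\ :\ u,u'\in\mathcal W,\ \text{all layers of }v\text{ and }v'\text{ are }3s\text{-sparse}\big\}.\tag3$$
It contains the linear span of $a_h(u)$ and $a_h(w)$ for all $u,w\in\mathcal W$. It depends only on $x$ and $M_1,\dots,M_{h-1}$.

**Definition 1 (Masked-deep-RIP).** *The architecture and the input satisfy the masked-deep-RIP with constant $\varepsilon$ if, for all $h$ and all $a,b,p,q\in\mathcal T_h$,*
$$\Big|\langle\Lambda_h(a)p,\Lambda_h(b)q\rangle-2\,\mathbb E\big[\mathbf 1_{\langle \mathsf g,a\rangle>0}\mathbf 1_{\langle \mathsf g,b\rangle>0}\langle \mathsf g,p\rangle\langle \mathsf g,q\rangle\big]\Big|\le\varepsilon\|p\|\|q\|.\tag4$$

Sections 3 and 4 are deterministic. Throughout them, we assume the masked-deep-RIP with $\varepsilon\le c/H$.

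**Lemma 2 (Action of one layer).** *Let $a,b\ne0$ form an angle $\theta$ and span a subspace of $\mathcal T_h$. Let $p,q\in\mathcal T_h$, $A=(\Gamma_ha)_+$ and $B=(\Gamma_hb)_+$. Then:*

1. $|\langle\Lambda_h(a)p,\Lambda_h(a)q\rangle-\langle p,q\rangle|\le\varepsilon\|p\|\|q\|$.
2. $\langle\Lambda_h(a)p,B-A\rangle=(1-\frac\theta\pi)\langle p,b-a\rangle+O\big(\varepsilon\|p\|+\theta\,\frac{|\langle p,a\rangle|}{\|a\|}\big)\|b-a\|$.
3. *If $\|a\|=\|b\|=1$, then $\big|\|A\|-\|B\|\big|\le C\varepsilon\|a-b\|$ and $1-\cos\angle(A,B)=(1+O(\varepsilon))\,\psi(1-\cos\theta)$.*

*Proof.* Item 1 is (4) with $b=a$, by the symmetry $\mathsf g\mapsto-\mathsf g$.

We have
$$B-A=\int_0^1\Lambda_h\big(a+t(b-a)\big)(b-a)\,dt,$$
and the analogous formula holds for $\langle \mathsf g,b\rangle_+-\langle \mathsf g,a\rangle_+$. Integrating (4) and using (2), we obtain, up to an error of at most $\varepsilon\|p\|\|b-a\|$,
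$$\langle\Lambda_h(a)p,B-A\rangle\simeq\Big(1-\frac\theta\pi\Big)\langle p,b-a\rangle+\frac{\langle p,a\rangle}{\pi\|a\|}\big(\|b\|\sin\theta-\|a\|\theta\big).\tag5$$
The last parenthesis has modulus at most $\theta\|b-a\|+\|a\|\theta^3/6$. Since $\|a\|\theta\le\pi\|b-a\|$, Item 2 follows.

For Item 3, let $\tau=1-\cos\theta$. Taking $p=a$ in (5) shows that $\langle A,B-A\rangle$ is within $\varepsilon\|a-b\|$ of $-\psi(\tau)$. By symmetry, so is $\langle B,A-B\rangle$. Their difference is $\|B\|^2-\|A\|^2$, and both norms are $1+O(\varepsilon)$. This proves the first claim.

Integrating (4) twice gives $\big|\|A-B\|^2-2\psi(\tau)\big|\le2\varepsilon\tau$. The second claim then follows from $\psi(\tau)\ge\tau/2$ and
$$\|A-B\|^2=(\|A\|-\|B\|)^2+2\|A\|\|B\|\big(1-\cos\angle(A,B)\big).\qquad∎$$

Given $u,w\in\mathcal W$, we write
$$\Delta=\|u-w\|,\qquad\rho_h=\langle u_h,w_h\rangle,\qquad\theta_h=\angle\big(a_h(u),a_h(w)\big),$$
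$$\tau_h=1-\cos\theta_h,\qquad t_h=1-\cos\angle\big(z_h(u),z_h(w)\big).$$
We have $t_0=0$. Since the hidden features are non-negative, $t_h\in[0,1]$.

**Proposition 1 (Propagation through the network).** *For all $u,w\in\mathcal W$ and all $h$, we have $\|z_h(u)\|=1+O(H\varepsilon)$ and*
$$\tau_h=t_{h-1}+(1-\rho_h)(1-t_{h-1}),\qquad t_h=(1+O(\varepsilon))\,\psi(\tau_h).\tag6$$
*Moreover, $\theta_h\le C\Delta$ and $\|z_h(u)-z_h(w)\|\le C\Delta$.*

*Proof.* Lemma 2(1) gives the norms. The identity $\cos\theta_h=\rho_h(1-t_{h-1})$ and Lemma 2(3) give (6).

Since $\sum_h(1-\rho_h)=\Delta^2/2$ and $\psi(\tau)\le\tau$, both $\tau_h$ and $t_h$ are at most $(1+C\varepsilon)^H\Delta^2/2\le\Delta^2$. By Lemma 2(3), the logarithm of $\|z_h(w)\|/\|z_h(u)\|$ changes by $O(\varepsilon\Delta)$ at each layer. The two feature vectors therefore differ by $O(\Delta)$ in norm and in direction. ∎

**Theorem 1 (Sufficient condition of stability).** *Assume the masked-deep-RIP with $\varepsilon\le c/H$. Let $u,w\in\mathcal W$, $\lambda>0$ and $\mu\ge0$ satisfy*
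$$r:=\frac{\|\lambda f_w-y\|+\|\mu f_u-y\|}{\lambda}\le\frac cH .$$
*Then*
$$\Big|\frac\mu\lambda-1\Big|+\|u-w\|+\max_h\|z_h(u)-z_h(w)\|\le Cr .$$

*Proof.* Take $\lambda=1$. The squared distance from $f_w$ to the line $\mathbb Rf_u$ is $\|f_w\|^2t_H(2-t_H)$, and it is at most $r^2$. Hence $t_H\le4r^2$.

By (6) and Lemma 1, we first get $\tau_h\le3t_h$, and then
$$t_{h-1}\le\tau_h\le\big(1+C\varepsilon+C\sqrt{t_h}\big)\,t_h .$$
Since $H(\varepsilon+r)$ is small, a downward induction gives $t_h\le8r^2\le\frac12$ for every $h$. Therefore
$$\tfrac14\|u_h-w_h\|^2\le(1-\rho_h)(1-t_{h-1})=\tau_h-t_{h-1}\le t_h-t_{h-1}+C(\varepsilon+r)r^2 .$$
Summing over $h$ gives $\Delta\le Cr$. Proposition 1 bounds the features. Finally,
$$|\mu-1|\,\|f_u\|\le r+\|f_u-f_w\|\le Cr.\qquad∎$$

The range $c/H$ cannot be enlarged by more than a constant factor, and no architecture can be stable with many fewer than $Hs$ outputs.

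**Theorem 2 (Necessary conditions of stability).**

1. *Assume the masked-deep-RIP with $\varepsilon\le c/H$. For every $w\in\mathcal W$ there are $u\in\mathcal W$ and $\mu>0$ with $\|u-w\|=2$ and $\|f_w-\mu f_u\|\le C/H$.*
2. *Let $s<S$, and let $F:\mathcal W\to\mathbb R^m$ be any map bounded by $K$. Assume that $\|F(u)-F(w)\|\le1/(KH)$ implies $\|u-w\|<1$. Then*
$$m\ge\frac{Hs\log\big(S/(4s)\big)}{2\log(1+2K^2H)} .$$

*Proof.* For Item 1, change the sign of $w_1$. Then $t_1\le1$ and $t_h\le(1+C\varepsilon)\psi(t_{h-1})$ for $h\ge2$. Extend $\psi$ by $1$ on $[2,\infty)$. Concavity gives $\psi(L\tau)\le L\psi(\tau)$ for $L\ge1$, so
$$t_H\le(1+C\varepsilon)^H\psi^{H-1}(1)\le C/H^2.$$
It remains to take $\mu=\|f_w\|/\|f_u\|$.

For Item 2, there are at least $(S/4s)^{s/2}$ subsets of size $s$ whose pairwise intersections have size less than $s/2$ [14, Lemma 10.12]. Their normalized indicators give at least $(S/4s)^{Hs/2}$ points of $\mathcal W$ at mutual distance greater than $1$. The images of these points are $1/(KH)$-separated in a ball of radius $K$. By comparison of volumes, there are at most $(1+2K^2H)^m$ of them. ∎

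## 4 Recovery by gradient descent

**Theorem 3 (Sufficient condition of convergence).** *There are absolute constants $c_0,c,C>0$ such that the following holds. Assume the masked-deep-RIP with $\varepsilon\le c_0H^{-10}$. Let $w\in\mathcal W$, $\lambda>0$ and*
$$\delta:=\|y-\lambda f_w\|/\lambda\le c_0H^{-9}.$$
*Let $u^0$ be admissible for $w$. Then the iteration (1) is well defined, and there is $N\le CH^4\log H$ such that, for all $n\ge N$,*
$$\Big|\frac{\mu(u^n)}\lambda-1\Big|+\|u^n-w\|\le Ce^{-c(n-N)}+C\delta .$$

We work under these hypotheses until the end of the section. The iteration does not depend on the scale of $y$, so we take $\lambda=1$. For $u\in\mathcal W$, set $\beta=1/\mu(u)$ and $\bar\Delta=\min(1,\Delta)$. Proposition 1 gives
$$|\beta-1|\le C\big(\min(H\varepsilon,\Delta)+\delta\big).\tag7$$
Define
$$Z_h=\beta\langle z_h(u),z_h(w)\rangle,\qquad\alpha_h=Z_{h-1}\Big(1-\frac{\theta_h}\pi\Big)\prod_{j>h}\rho_j\Big(1-\frac{\theta_j}\pi\Big).$$
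We have $0\le Z_h\le2$ and $|\alpha_h|\le2$. Also $\alpha_h\ge0$ whenever $\rho_j\ge0$ for all $j>h$.

We first show that the gradient of every layer is nearly parallel to the direction of its own target, wherever the other layers are.

**Proposition 2 (Form of the gradient).** *Let $u\in\mathcal W$, and let $V_h\supset\operatorname{supp}u_h$ satisfy $|V_h|\le3s$. The vectors*
$$v_h=\big(g_h(u)-\alpha_h(w_h-\rho_hu_h)\big)_{V_h}$$
*satisfy $\|v\|\le C(H\varepsilon\bar\Delta+\delta)$.*

*Proof.* Each $v_h$ is orthogonal to $u_h$. Write $z_h=z_h(u)$, $a_h=a_h(u)$ and $b_h=\beta a_h(w)$. Set $\dot z_0=0$ and
$$p_h=v_h\otimes z_{h-1}+u_h\otimes\dot z_{h-1},\qquad\dot z_h=\Lambda_h(a_h)p_h .$$
The tensor $p_h$ is the derivative at $0$ of $t\mapsto a_h^u(u+tv)$, so it belongs to $\mathcal T_h$. Since $\dot z_H=\sum_hJ_h(u)v_h$,
$$\|v\|^2=\langle\dot z_H,\beta y-z_H\rangle-\sum_h\alpha_h\langle v_h,w_h\rangle .\tag8$$

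Orthogonality gives
$$\|p_h\|^2=\|v_h\|^2\|z_{h-1}\|^2+\|\dot z_{h-1}\|^2,\qquad\langle p_h,a_h\rangle=\langle\dot z_{h-1},z_{h-1}\rangle.$$
By Lemma 2(1) and induction,
$$\|p_h\|,\ \|\dot z_h\|\le2\|v\|,\qquad|\langle\dot z_h,z_h\rangle|\le CH\varepsilon\|v\| .\tag9$$

Let $d=\bar\Delta+\delta$. Proposition 1 and (7) give $\|b_h-a_h\|\le Cd$ and $\theta_h\le Cd$. By (6), $\tau_h$ is a convex combination of $1$ and $1-\rho_h\in[0,2]$. Hence
$$1-\rho_h\le2\tau_h\le\theta_h^2\le Cd\,\theta_h.$$

Set $I_h=\langle\dot z_h,\beta z_h(w)-z_h\rangle$. Expanding the tensors gives
$$\langle p_h,b_h-a_h\rangle=Z_{h-1}\langle v_h,w_h\rangle+\rho_hI_{h-1}-(1-\rho_h)\langle\dot z_{h-1},z_{h-1}\rangle .$$
Lemma 2(2) and (9) now yield
$$I_h=\Big(1-\frac{\theta_h}\pi\Big)\big(Z_{h-1}\langle v_h,w_h\rangle+\rho_hI_{h-1}\big)+O\big(\varepsilon d\,\|v\|\,(1+H\theta_h)\big).$$

When we unroll this recursion from $I_0=0$, the error of layer $h$ is multiplied by a factor of modulus at most $\Pi_h=\prod_{j>h}(1-\theta_j/\pi)\le1$. The sum $\sum_h\theta_h\Pi_h=\pi\sum_h(\Pi_h-\Pi_{h-1})$ telescopes and is at most $\pi$. Therefore
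$$I_H=\sum_h\alpha_h\langle v_h,w_h\rangle+O(H\varepsilon d\,\|v\|).$$
The first term on the right of (8) equals $I_H+O(\delta\|v\|)$, which concludes the proof. ∎

**Proposition 3 (Strength of the signal).** *Assume that $\rho_j\ge-1/2$ for all $j$.*

1. *For $h\ge2$, $|\alpha_{h-1}|\le24\,|\rho_h|\,|\alpha_h|$.*
2. *If $\|u_j-w_j\|\le H^{-3/2}$ for all $j>h$, then $\alpha_h\ge c_1H^{-3}$.*
3. *If $\Delta\le c_2/H$, then $\alpha_h\ge1/2$ and $\rho_h\ge1/2$ for all $h$.*

*Here $c_1,c_2\in(0,1)$ are absolute.*

*Proof.* By (6), $\tau_j\le3/2$. Thus $\theta_j\le2\pi/3$, $t_j\le0.9$ and $Z_j\ge1/12$. Item 1 follows from
$$\alpha_{h-1}=\frac{Z_{h-2}}{Z_{h-1}}\Big(1-\frac{\theta_{h-1}}\pi\Big)\rho_h\alpha_h .$$

For Item 2, (6) gives $\tau_{h+1}\le1+H^{-3}$, and $\tau_{j+1}\le\psi(\tau_j)+H^{-3}$ for $j>h$. As $\psi$ is increasing and $1$-Lipschitz,
$$\tau_{h+1+\ell}\le\psi^\ell(1)+H^{-2}.$$
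Using $\theta\le\sqrt{2\tau}+C\tau$ and Lemma 1, we get, for $\ell\ge1$,
$$\frac{\theta_{h+1+\ell}}\pi\le\frac3\ell+\frac C{\ell^2}+\frac CH .$$
Since $-\log(1-t)\le t+3t^2$ on $[0,2/3]$, it follows that
$$\prod_{j\ge h}\Big(1-\frac{\theta_j}\pi\Big)\ge e^{-3\log H-C}.$$
We conclude with $\prod_{j>h}\rho_j\ge1/2$ and $Z_{h-1}\ge1/12$.

For Item 3, Proposition 1 and (7) give $\alpha_h=1+O(H\varepsilon+\delta+H\Delta)$, and $\rho_h\ge1-\Delta^2/2$. ∎

We follow the iterates through two quantities. The first is the angle $\varphi_h=\arccos\rho_h$. The second is the norm $\zeta_h$ of $u_h$ outside the set
$$U_h=\operatorname{supp}w_h\cup\operatorname{supp}u_h^0.$$
We set $A_h=\sigma\alpha_h$, so that $|A_h|\le2\sigma$. A superscript $+$ denotes the value after one iteration.

**Lemma 3 (One iteration).** *The iteration is well defined at every $u\in\mathcal W$. There are numbers $\nu_h\ge0$ with $\|\nu\|\le C(H\varepsilon\bar\Delta+\delta)$ such that*
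$$\zeta_h^+\le(1-A_h\rho_h)\zeta_h+\nu_h,\tag{10}$$
$$\big|\varphi_h^+-\varphi_h+\arctan(A_h\sin\varphi_h)\big|\le C_1(\zeta_h+\nu_h).\tag{11}$$

*Proof.* We drop the index $h$. Let
$$q=u+\sigma g,\qquad\tilde q=\mathsf T_sq,\qquad q^*=u+A(w-\rho u).$$
The set $V=U\cup\operatorname{supp}u\cup\operatorname{supp}\tilde q$ has at most $3s$ elements and contains the support of $q^*$. Define $\nu=\|q_V-q^*\|$. Proposition 2 gives the stated bound.

We have $\|\tilde q\|\ge\|q_{\operatorname{supp}u}\|\ge\langle q,u\rangle=1$. So the iteration is well defined, and
$$\zeta^+\le\|q_{V\setminus U}\|\le(1-A\rho)\zeta+\nu.$$

The vector $\tilde q$ is a best $s$-sparse approximation of $q_V$, and $|U|\le s$. Hence $\|\tilde q-q_V\|\le\|q_{V\setminus U}\|$, and $\|\tilde q-q^*\|\le2\zeta+2\nu$. As $\|q^*\|\ge1$, the angle between $\tilde q$ and $q^*$ is $O(\zeta+\nu)$.

Finally, the direction of $q^*$ is obtained by rotating $u$ towards $w$ by the signed angle $\arctan(A\sin\varphi)$. The modulus of this angle is at most $\min(\varphi,\pi-\varphi)$. This gives (11). ∎

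*Proof of Theorem 3.* Set
$$K=\frac{8C_1}\sigma,\qquad\gamma=\frac{c_2}{1+K}H^{-3/2},\qquad A_*=\sigma c_1H^{-3},\qquad N_1=\Big\lceil\frac4{A_*}\log\frac{2\pi}\gamma\Big\rceil,\qquad N=HN_1 .$$
Then $N\le CH^4\log H$. Every $\nu_h$ is bounded by some $\bar\nu\le Cc_0H^{-9}$.

Let $\omega=3C_1N\bar\nu\le Cc_0H^{-5}\log H$. This bounds the right side of (11) whenever $\zeta_h\le2N\bar\nu$. For $c_0$ small,
$$N\omega\le\sigma/2\qquad\text{and}\qquad\omega\le A_*\gamma/8 .\tag{12}$$

**Step 1: no layer moves far in the wrong direction.** A coefficient $\alpha_h$ can be negative while a later layer has a negative correlation. We show that the total effect is small.

Let $\xi_h=\pi/2-\varphi_h=\arcsin\rho_h$, so that $|\xi_h^0|\le\sigma$. Set $n_{H+1}=0$. Let $n_h\in\mathbb N\cup\{\infty\}$ be the first $n\ge n_{h+1}$ with $\xi_h^n\ge4\sigma$. We claim that, for all $n\le N$ and all $h$:

- (a) $|\xi_h^n|\le2\sigma$ if $n\le n_{h+1}$;
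- (b) $\xi_h^n\ge-3\sigma$ if $n\ge n_{h+1}$, and $\xi_h^n\ge3\sigma$ if $n\ge n_h$;
- (c) $\zeta_h^n\le2n\bar\nu$.

This holds for $n=0$. Assume that it holds at all times $k<n$. Proposition 3 applies at these times. By (11), the increments of $\xi_h$ equal $\arctan(A_h\cos\xi_h)$, up to errors whose moduli sum to at most $N\omega\le\sigma/2$. By (b), we have $A_h^k\ge0$ for $n_{h+1}\le k<n$.

Consider the stage $\mathcal I_j=[n_{j+1},n_j)\cap[0,n)$. During it, $|\xi_i|\le4\sigma$ for all $i\le j$, and $\arctan(A_j\cos\xi_j)\ge A_j/2\ge0$. From the first to the last time of $\mathcal I_j$, the quantity $\xi_j$ increases by at most $6\sigma$. Bounding the last term by $2\sigma$, we get
$$\sum_{k\in\mathcal I_j}A_j^k\le2\big(6\sigma+\tfrac\sigma2\big)+2\sigma=15\sigma .$$

For $h<j$ and $k\in\mathcal I_j$, Proposition 3(1) gives $|A_h^k|\le(96\sigma)^{j-h}A_j^k$. The stages $j>h$ cover all times before $\min(n,n_{h+1})$. Hence
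$$\sum_{k<\min(n,\,n_{h+1})}|A_h^k|\le15\sigma\sum_{\ell\ge1}(96\sigma)^\ell\le\frac\sigma2 .$$
This proves (a) at time $n$.

After time $n_{h+1}$, the quantity $\xi_h$ can decrease only through the errors, hence by at most $\sigma/2$. This proves (b).

In (10), the factor $1-A_h\rho_h$ lies in $[0,1]$ from time $n_h$ on. Before that time, the numbers $|A_h|$ sum to at most $16\sigma$. Any product of these factors is therefore at most $e^{16\sigma}\le2$. Since $\zeta_h^0=0$, this proves (c).

In particular, up to time $N$ we have $\rho_h\ge-1/2$, and the right side of (11) is at most $\omega$.

**Step 2: the layers are learned from the last to the first.** We show by downward induction on $h$ that
$$\varphi_h^n\le\gamma\qquad\text{for }(H-h+1)N_1\le n\le N.$$
For $(H-h)N_1\le n\le N$, all the later layers are within $\gamma$ of their targets. Proposition 3(2) gives $A_h\ge A_*$. Since $\arctan(A\sin\varphi)\ge A\varphi/4$ for $A\in[0,1]$ and $\varphi\in[0,2\pi/3]$,
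$$\varphi_h^{n+1}\le(1-A_*/4)\,\varphi_h^n+\omega .$$
After at least $N_1$ such steps, (12) gives $\varphi_h\le\pi e^{-A_*N_1/4}+4\omega/A_*\le\gamma$. This closes the induction. At time $N$ we thus have $\|\varphi\|\le\gamma\sqrt H$.

**Step 3: linear convergence.** Let $L=\|\varphi\|+K\|\zeta\|$. Since $\zeta_h\le\|u_h-w_h\|\le\varphi_h$, we have
$$\Delta\le L\le(1+K)\|\varphi\|.$$
So $L\le c_2/H$ at time $N$.

Whenever $L\le c_2/H$, Proposition 3(3) and Lemma 3 give
$$\|\zeta^+\|\le\Big(1-\frac\sigma4\Big)\|\zeta\|+\|\nu\|,\qquad\|\varphi^+\|\le\Big(1-\frac\sigma8\Big)\|\varphi\|+C_1\big(\|\zeta\|+\|\nu\|\big).$$
By the choice of $K$, and for $c_0$ small,
$$L^+\le\Big(1-\frac\sigma8\Big)L+C(H\varepsilon L+\delta)\le\Big(1-\frac\sigma{16}\Big)L+C\delta .$$
As $\delta\le c_0H^{-9}$, the inequality $L\le c_2/H$ is preserved. Iterating gives the bound on $\|u^n-w\|$, and (7) gives the bound on $\mu(u^n)$. ∎

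## 5 Application to convolutional networks with a random structure

Let $G_h\in\mathbb R^{P\times m_{h-1}}$, for $h=1,\dots,H$, be independent matrices with independent $\mathcal N(0,2/m)$ entries. Let
$$\iota:\{1,\dots,m\}\times\{1,\dots,S\}\to\{1,\dots,P\}$$
be injective in each variable when the other is fixed. The index $\iota(i,k)$ is position $k$ of patch $i$. The architecture is
$$\big(M_h(v)z\big)_i=\sum_{k=1}^Sv_k\,(G_hz)_{\iota(i,k)},\qquad\text{with overlap}\quad\kappa=\min\Big(s,\ \max_j|\iota^{-1}(j)|\Big).\tag{13}$$
This covers one-filter convolutions with any stride. The two extreme cases are as follows.

- **Disjoint patches.** Here $\iota$ is injective and $\kappa=1$. The matrix $M_h(v)$ is a combination of $S$ independent Gaussian matrices with coefficients $v_k$. This is the Gaussian measure on the set of all architectures of Section 1.3. It is also a layerwise version of training in a random subspace [19].
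- **Circular convolution.** Here $P=S=m$, $\iota(i,k)=i-k \bmod m$ and $\kappa=s$. Then $M_h(v)z=v*(G_hz)$, and the $s$ taps may be placed anywhere.

**Proposition 4 (Sufficient condition for the masked-deep-RIP).** *Fix a unit vector $x$ and $\varepsilon\in(0,1)$. If*
$$m\ge C\kappa\,\varepsilon^{-2}H^2s\log(mS),$$
*then the architecture (13) satisfies the masked-deep-RIP with constant $\varepsilon$, with probability at least $1-e^{-cm\varepsilon^2/\kappa}$.*

Appendices A and B contain the proof.

We now choose a starting point, assuming that each $w_h$ is $(s-1)$-sparse. Let $\mathbf e_k$ denote the canonical basis vectors. If each $u_h^0$ is a uniformly chosen $\mathbf e_k$, then $u^0$ is admissible with probability at least $1-CH/S$. Indeed, a unit vector has at most $4/\sigma^2$ entries of modulus greater than $\sigma/2$.

A second choice works for every $S$ and for all $w$ at once. The learner appends one auxiliary weight to each layer, draws $M_h(\mathbf e_{S+1})$ with fresh $\mathcal N(0,2/m)$ entries, and starts from $u_h^0=\mathbf e_{S+1}$. The extended architecture is still of the form (13), with the same $\kappa$. The true weights vanish on the new coordinate, so $u^0$ is admissible. The starting network is the usual random initialization of [18]. We call this the *random start*.

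**Theorem 4 (Stable recovery from one example).** *Consider the architecture (13) and a fixed unit input $x$.*

1. *Assume $m\ge C\kappa H^4s\log(mS)$. With probability at least $1-e^{-cm/(\kappa H^2)}$, all $u,w\in\mathcal W$ and $\lambda,\mu>0$ with $\|\lambda f_w-\mu f_u\|\le c\lambda/H$ satisfy*
$$\Big|\frac\mu\lambda-1\Big|+\|u-w\|+\max_h\|z_h(u)-z_h(w)\|\le C\,\frac{\|\lambda f_w-\mu f_u\|}\lambda .$$
2. *Assume $m\ge C\kappa H^{22}s\log(mS)$. With probability at least $1-e^{-cm/(\kappa H^{20})}$, the following holds for every $w\in\mathcal W$ with $(s-1)$-sparse layers, every $\lambda>0$ and every $y$ with $\delta=\|y-\lambda f_w\|/\lambda\le cH^{-9}$. The iteration (1) from the random start satisfies*
$$\Big|\frac{\mu(u^n)}\lambda-1\Big|+\|u^n-w\|\le C\delta+r$$
*for all $r\in(0,1)$ and all $n\ge C\big(H^4\log H+\log(1/r)\big)$.*

*Proof.* For Item 1, apply Proposition 4 with $\varepsilon=c/H$, then Theorem 1 with $y=\lambda f_w$. For Item 2, apply Proposition 4 to the extended architecture with $\varepsilon=c_0H^{-10}$, then Theorem 3. ∎

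An iteration consists of one forward pass, one backward pass and $H$ thresholdings. The number of arithmetic operations is thus polynomial in the dimensions and in $\log(1/r)$.

The recovered network also predicts well on new inputs. Fix a distribution on unit inputs, and let $p=e^{-cm/(\kappa H^2)}$ be the failure probability in Item 1. By Fubini's theorem and Markov's inequality, with probability at least $1-\sqrt p$ the masked-deep-RIP with $\varepsilon=c/H$ holds for all inputs $x'$ outside a set of measure $\sqrt p$. For these inputs, Proposition 1 gives, for all $u,w\in\mathcal W$,
$$\|\mu f_u(x')-\lambda f_w(x')\|\le C\big(|\mu-\lambda|+\lambda\|u-w\|\big).$$

## 6 Conclusion

For bias-free ReLU networks with a known random structure, one vector-valued example determines all the sparse weights, and thresholded gradient descent finds them. The width and the number of iterations are polynomial in the depth, and the stability constant is absolute.

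The result relies on a wide output and on the randomness of the structure. That randomness also removes the permutation symmetry of the neurons, so the question of stability modulo permutations raised in [20] is not addressed. The optimal power of $H$ in the width remains open.

## References

1. Z. Allen-Zhu, Y. Li, Z. Song. A convergence theory for deep learning via over-parameterization. ICML, 2019.
2. S. Arora, A. Bhaskara, R. Ge, T. Ma. Provable bounds for learning some deep representations. ICML, 2014.
3. P. Bartlett, V. Maiorov, R. Meir. Almost linear VC-dimension bounds for piecewise polynomial networks. *Neural Computation*, 1998.
4. T. Blumensath, M. Davies. Iterative hard thresholding for compressed sensing. *Appl. Comput. Harmon. Anal.*, 2009.
5. J. Bona-Pellissier, F. Bachoc, F. Malgouyres. Parameter identifiability of a deep feedforward ReLU neural network. *Machine Learning*, 2023.
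6. J. Bona-Pellissier, F. Malgouyres, F. Bachoc. Local identifiability of deep ReLU neural networks: the theory. NeurIPS, 2022.
7. A. Brutzkus, A. Globerson. Globally optimal gradient descent for a ConvNet with Gaussian inputs. ICML, 2017.
8. P. Goldberg, M. Jerrum. Bounding the Vapnik–Chervonenkis dimension of concept classes parameterized by real numbers. *Machine Learning*, 1995.
9. Y. Cho, L. Saul. Kernel methods for deep learning. NIPS, 2009.
10. J. Cocola. Signal recovery with non-expansive generative network priors. arXiv:2204.13599, 2022.
11. A. Daniely. Deep networks learn deep hierarchical models. arXiv:2601.00455, 2026.
12. S. Du, J. Lee, Y. Tian, B. Póczos, A. Singh. Gradient descent learns one-hidden-layer CNN: don't be afraid of spurious local minima. ICML, 2018.
13. H. Finner. A generalization of Hölder's inequality and some probability inequalities. *Ann. Probab.*, 1992.
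14. S. Foucart, H. Rauhut. *A Mathematical Introduction to Compressive Sensing*. Birkhäuser, 2013.
15. M. Grillo, G. Montúfar. Most ReLU networks admit identifiable parameters. arXiv:2605.03601, 2026.
16. P. Grohs, M. Trödler. Full rank and stable sampling of tanh networks. arXiv:2611.25867, 2026.
17. P. Hand, V. Voroninski. Global guarantees for enforcing deep generative priors by empirical risk. *IEEE Trans. Inform. Theory* 66(1):401–418.
18. K. He, X. Zhang, S. Ren, J. Sun. Delving deep into rectifiers. ICCV, 2015.
19. C. Li, H. Farkhoor, R. Liu, J. Yosinski. Measuring the intrinsic dimension of objective landscapes. ICLR, 2018.
20. F. Malgouyres. On the stable recovery of deep structured linear networks under sparsity constraints. arXiv:1706.00342; MSML, 2020.
21. F. Malgouyres, J. Landsberg. Multilinear compressive sensing and an application to convolutional linear networks. *SIAM J. Math. Data Sci.*, 2019.
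22. P. Petersen, M. Raslan, F. Voigtlaender. Topological properties of the set of functions generated by neural networks of fixed size. *Found. Comput. Math.*, 2021.
23. M. Phuong, C. Lampert. Functional vs. parametric equivalence of ReLU networks. ICLR, 2020.
24. D. Rolnick, K. Kording. Reverse-engineering deep ReLU networks. ICML, 2020.
25. M. Soltanolkotabi. Learning ReLUs via gradient descent. NIPS, 2017.
26. P. Stock, R. Gribonval. An embedding of ReLU networks and an analysis of their identifiability. *Constr. Approx.*, 2023.
27. Y. Tian. An analytical formula of population gradient for two-layered ReLU network and its applications in convergence and critical point analysis. ICML, 2017.
28. H. Warren. Lower bounds for approximation by nonlinear manifolds. *Trans. Amer. Math. Soc.*, 1968.
29. K. Zhong, Z. Song, P. Jain, P. Bartlett, I. Dhillon. Recovery guarantees for one-hidden-layer neural networks. ICML, 2017.

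## Appendix A. Covering numbers of the cones $\mathcal T_h$

We use Warren's bound [28], in the form that allows zero signs [8]. It implies that $n\ge1$ real polynomials of degree at most $H$ in $d$ variables take at most $(8eHn)^d$ sign patterns in $\{-,0,+\}^n$.

**Lemma 4.** *For any architecture and any $\eta\in(0,1)$, the set of unit vectors of $\mathcal T_h$ has an $\eta$-net of cardinality at most $\exp\big(CH^2s\log(mSH/\eta)\big)$.*

*Proof.* We count the activation patterns layer by layer, as in [3]. There are at most $S^{sH}$ ways to choose sets of size $s$ containing the supports of $u$. Fix these sets and the masks of the layers before $j$. The $m$ pre-activations of layer $j$ are then polynomials of degree at most $H$ in $sH$ variables. So there are at most $S^{sH}(8eHm)^{sH^2}$ sequences of masks.

We also choose the supports of $v$ and $v'$. The cone (3) is then a union of $Q\le\exp(CH^2s\log(mSH))$ images of polynomial maps, each of degree at most $H$ in at most $d=6sH$ variables.

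Take $L\ge2$ unit vectors of this cone at mutual distance greater than $\eta$. A random hyperplane through the origin separates a given pair with probability at least $\eta/\pi$. Hence some family of $n=\lceil2\pi\eta^{-1}\log L\rceil$ hyperplanes separates all the pairs. The $L$ vectors then have distinct sign patterns, so $L\le Q(8eHn)^d$. This gives
$$\log L\le\log Q+d\log(CH/\eta)+d\log\log L.$$
Since $d\log\log L\le\frac12\log L+d\log(2d)$, we obtain the stated bound on $L$. A maximal separated family is an $\eta$-net of the unit vectors of the cone, and also of those of its closure. ∎

## Appendix B. Proof of Proposition 4

It suffices to prove (4) with $C\varepsilon$ in place of $\varepsilon$, and for unit vectors. Both sides of the comparison in (4) vanish if one of the four vectors is zero.

Fix $h$ and condition on $G_1,\dots,G_{h-1}$, so that $\mathcal T_h$ is fixed. Since $\mathcal T_1\subset\mathbb R^S\otimes x$, we may assume that $m_0=1$.

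Let $\mathsf g_j$ be row $j$ of $\sqrt{m/2}\,G_h$. Row $i$ of $\Gamma_h$ is $\sqrt{2/m}\,\chi_i$, where
$$\chi_i=\sum_k\mathbf e_k\otimes \mathsf g_{\iota(i,k)}.$$
Each $\chi_i$ is a standard Gaussian vector of dimension at most $Sm$, because $\iota(i,\cdot)$ is injective. For unit vectors $a,b,p,q\in\mathcal T_h$, define
$$X_i=2\,\mathbf 1_{\langle\chi_i,a\rangle>0}\mathbf 1_{\langle\chi_i,b\rangle>0}\langle\chi_i,p\rangle\langle\chi_i,q\rangle,\qquad Y_i(a,p,q)=\mathbf 1_{|\langle\chi_i,a\rangle|\le\varepsilon}\,\big|\langle\chi_i,p\rangle\langle\chi_i,q\rangle\big| .$$
We must bound $\big|\frac1m\sum_iX_i-\mathbb EX_1\big|$ uniformly.

**A fixed quadruple.** The variables $X_i$ and $Y_i$ have sub-exponential norm at most $C$. Conditioning on $\langle\chi_i,a\rangle$ shows that $\mathbb EY_i\le C\varepsilon$.

An element of $\mathcal T_h$ involves at most $6s$ indices $k$, so a quadruple involves at most $24s$. Since $\iota(\cdot,k)$ is injective, each $\mathsf g_j$ influences at most $R=24\kappa$ of the $X_i$.

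Finner's inequality [13] states that $\mathbb E\prod_iF_i\le\prod_i(\mathbb EF_i^R)^{1/R}$ for non-negative functions $F_i$ of independent variables, when each variable enters at most $R$ of the functions. For $|t|\le c/R$, it gives
$$\mathbb E\exp\Big(t\sum_i(X_i-\mathbb EX_i)\Big)\le e^{CRmt^2}.$$
By Chernoff's bound,
$$\mathbb P\Big(\Big|\frac1m\sum_iX_i-\mathbb EX_1\Big|>\varepsilon\Big)\le2e^{-cm\varepsilon^2/\kappa}.\tag{14}$$
The same estimate holds for the $Y_i$.

**A net.** Take the net of Lemma 4 with $\eta=\varepsilon^2/(9Sm)$. The hypothesis on $m$ implies $H\le m$ and $1/\varepsilon\le m$. The logarithm of the cardinality of the net is therefore at most $CH^2s\log(mS)$.

By (14) and a union bound, the averages of the $X_i$ and of the $Y_i$ are within $\varepsilon$ of their means for all quadruples of the net, except with probability $e^{-cm\varepsilon^2/\kappa}$. By Gaussian concentration, we also have $\max_i\|\chi_i\|\le3\sqrt{Sm}$, except with probability $me^{-2Sm}$. We assume that both events hold.

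**All quadruples.** Let $a',b',p',q'$ be points of the net within $\eta$ of $a,b,p,q$, and let $X_i'$ be the corresponding variables. We have $|\langle\chi_i,a-a'\rangle|\le\varepsilon$. The indicators for $a$ and $a'$ can thus differ only when $|\langle\chi_i,a'\rangle|\le\varepsilon$, and likewise for $b$ and $b'$. Moreover,
$$\big|\langle\chi_i,p\rangle\langle\chi_i,q\rangle-\langle\chi_i,p'\rangle\langle\chi_i,q'\rangle\big|\le18Sm\,\eta\le2\varepsilon.$$
Hence
$$|X_i-X_i'|\le4\varepsilon+2Y_i(a',p',q')+2Y_i(b',p',q'),$$
and the average of the right side is at most $C\varepsilon$.

For a standard Gaussian vector, the indicators for $a$ and $a'$ differ with probability at most $\eta$, and likewise for $b$ and $b'$. The Cauchy–Schwarz inequality then gives $|\mathbb EX_1-\mathbb EX_1'|\le C\sqrt\eta\le C\varepsilon$.

This proves (4) for layer $h$, with constant $C\varepsilon$. A union bound over the $H$ layers, absorbed by the hypothesis on $m$, completes the proof. ∎
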